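\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{Strategy-Proof Facility Location in Finite Metric Spaces:\\
Ex-Ante Nash Welfare Is the Only Concave Power Mean\\ with a Polylogarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of $k$ facilities, without payments, in an arbitrary metric space with $m$ points and diameter at most $1$. An agent's utility is one minus her distance to the nearest facility. We evaluate a randomized mechanism by the welfare of the agents' expected utilities, and compare it with the best deterministic placement. We give a mechanism that is strategy-proof in expectation and approximates the Nash welfare (the geometric mean) within $O(\log^2 m)$, for any number of agents and facilities. No other concave power mean admits such a guarantee. For every fixed $k$ and every exponent $p\in[-\infty,1]\setminus\{0\}$, including utilitarian and egalitarian welfare, there are spaces on which every mechanism that is strategy-proof in expectation loses a factor $m^{\Omega(1)}$. Lastly, we show that a polylogarithmic loss in Nash welfare is unavoidable in the worst case, already for one facility.
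\end{abstract}

\section{Introduction}

A facility location problem asks where to put a few public facilities when every agent wants one nearby and only she knows her own location. The locations may be junctions of a transport network, policies on several issues, or versions of a shared product. The planner has to choose a measure of welfare, and then a mechanism which does well on that measure without rewarding false reports.

Lam, Aziz and Walsh \cite{LAW} make the case for the Nash welfare. They consider one facility on $[0,1]$, give each agent utility one minus her distance to it, and show that the Nash optimum balances the egalitarian and utilitarian objectives. The optimum is manipulable. They therefore ask how well strategy-proof mechanisms can approximate it, and they name randomization, additional facilities and other metrics as directions for further work.

We take up these three directions together. On the interval, the midpoint gives everyone utility at least $\frac12$, so every mean of the utilities can be approximated within a factor $2$ without consulting anybody. A general metric space has no such point. Nor is it enough to place facilities at reported locations, as random dictatorship does. If $n$ agents occupy the leaves of a star with edges of length $\frac12$, the centre gives each of them utility $\frac12$, whereas $k$ leaves give an average of $k/n$. The mechanism has to find compromise locations that no agent has reported.

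We show that in this setting incentives single out the Nash welfare among the concave power means. Under any other such mean, a small group can dominate the objective by claiming very large or very small utilities, and a mechanism which respects the claim can be manipulated. The Nash welfare gives equal weight to every agent's relative gain, so a good placement can be learned from a small sample. The main difficulty is to make the sampled agents exactly truthful when they can be neither charged nor excluded from a facility.

\paragraph{Contributions}
Our results concern spaces with $m$ points and diameter at most $1$, in which a facility may be opened at any point. Strategy-proofness is in expectation. Unless stated otherwise, welfare is evaluated \emph{ex ante}, on the expected utilities, and is compared with the best deterministic placement.

We first give a general construction, the \textsc{Jury} mechanism. It applies an arbitrary rule to a screened sample of agents, and it compensates those agents with chances of a facility at their own locations. It is strategy-proof whatever the rule (Theorem~\ref{thm:sp}). From it we obtain a guarantee for almost every individual agent (Theorem~\ref{thm:fair}), and hence our main result: an $O(\log^2m)$-approximation of the Nash welfare, independent of the numbers of agents and facilities (Theorem~\ref{thm:nash}).

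For any fixed number of facilities, we prove polynomial lower bounds for every other concave power mean (Theorems~\ref{thm:egal} and~\ref{thm:util}). We also show that the polylogarithmic loss for the Nash welfare is necessary for one facility (Theorem~\ref{thm:lower}), and that neither randomization nor the ex-ante evaluation can be given up (Proposition~\ref{prop:expost}). The lower bounds require no anonymity, unanimity or continuity. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Objective & Upper bound & Lower bound\\
\midrule
Egalitarian ($p=-\infty$) & $m$ & $\Omega(m^{1/3})$\\
Power mean, $-\infty<p<0$ & $m$ & $\Omega(m^{|p|/(3|p|+1)})$\\
\textbf{Nash} ($p=0$) & $O(\log^2m)$ & $\Omega\big((\log m)^{1/3}/\log\log m\big)$\\
Power mean, $0<p<1$ & $m$ & $\Omega(m^{p^2/5})$\\
Utilitarian ($p=1$) & $m$ & $\Omega(m^{1/5})$\\
\midrule
Nash, evaluated ex post & $m$ & $\Omega(m)$\\
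\bottomrule
\end{tabular}
\caption{Best strategy-proof approximation ratios for one facility, in the worst case over $m$-point spaces and numbers of agents. The ratio $m$ is attained by a uniformly random point. The $O(\log^2m)$ bound holds uniformly in $k$, and the polynomial lower bounds hold for every fixed $k$.}
\label{tab}
\end{table}

\section{Related Work}

The utility model goes back to Moulin \cite{Mou}. The closest work to ours is that of Lam, Aziz and Walsh \cite{LAW}, who give a deterministic strategy-proof $2^{n-2}$-approximation of the product of utilities on the interval. Walsh \cite{Wal} uses the geometric mean, as we do, and proves constant ratios for one and two facilities on the interval. Aziz, Lam, Lee and Walsh \cite{ALLW} combine strategy-proofness with proportional fairness axioms on the same domain.

Following Procaccia and Tennenholtz \cite{PT}, most of the literature minimizes distances instead. For the total distance, Lu, Sun, Wang and Zhu \cite{LSWZ} obtain a ratio of $4$ with two facilities in any metric space, and Aziz, Mackenzie and Suzuki \cite{AMS} obtain $8$ with three facilities on the line. Both mechanisms begin by serving a uniformly random agent, a device we also use. Both open facilities only at reports, and the star shows that such mechanisms cannot approximate our objectives well in general spaces. Barak and Talgam-Cohen \cite{BT} compare the ex-ante and ex-post versions of the maximum distance. Like their lower bound, our egalitarian one starts from co-located agents who then disperse.

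For private goods, Cole, Gkatzelis and Goel \cite{CGG} approximate the Nash optimum truthfully by withholding part of each agent's share, which cannot be done with a public facility. For public goods, guarantees of Nash type are known when truthfulness is relaxed \cite{FGM,ALV} or not required \cite{EKPS}.

Several of our ingredients have precedents. Nissim, Smorodinsky and Tennenholtz \cite{NST} obtain exact truthfulness by mixing a rule on which agents have little influence with a strictly truthful one. Their facility location guarantees are additive, and their mechanisms sometimes dictate which facility an agent must use. Feldman and Wilf \cite{FW} mix the average with random dictatorship on the line. Fotakis and Tzamos \cite{FT} obtain strategy-proofness on the line by equalizing expected costs. Learning from a sample is a standard tool in mechanism design with money \cite{BBHM}. Our sample rule uses the stable lotteries of Cheng, Jiang, Munagala and Wang \cite{CJMW}, and the random-order estimate in Lemma~\ref{lem:gain} is in the spirit of the pivot analysis of \cite{ACN}. The proof of Theorem~\ref{thm:lower} adapts the fingerprinting method from differential privacy \cite{BUV,DSSUV}.

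\section{Preliminaries}

Let $(X,d)$ be a metric space with $m\ge2$ points and all distances at most $1$. There are $n$ agents, with location profile $\x=(x_1,\dots,x_n)\in X^n$. A \emph{placement} is a nonempty set $Y\subseteq X$ of at most $k$ points, which are said to be \emph{open}. The utility at $x$ is
\[u(x,Y)=1-\min_{y\in Y}d(x,y).\]
We write $u(x,y)$ for $u(x,\{y\})$ and put $u(x,\emptyset)=0$. Note that $u(x,y)=u(y,x)$ and $|u(x,Y)-u(x',Y)|\le d(x,x')$.

The model includes other common utilities. Let $\psi:[0,\infty)\to[0,1]$ be convex and nonincreasing, with $\psi(t)=1$ exactly when $t=0$. For any metric $d$, the function $1-\psi\circ d$ is a metric bounded by $1$. Our positive results therefore apply to $e^{-d}$ and $\max\{0,1-d\}$ in finite spaces of any diameter.

A \emph{mechanism} $f$ maps each profile to a random placement. It is \emph{strategy-proof} if
\[\E\,u(x_i,f(\x))\ge\E\,u(x_i,f(x_i',\x_{-i}))\qquad\text{for all $\x$, $i$ and $x_i'$.}\]
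We write $U_i=\E\,u(x_i,f(\x))$. The concave \emph{power means} are
\[W_p(v)=\Big(\frac1n\sum_iv_i^p\Big)^{1/p},\qquad p\in[-\infty,1],\]
extended by continuity. Thus $W_1$ is the utilitarian welfare, $W_{-\infty}(v)=\min_iv_i$ is the egalitarian welfare, and $W_0(v)=(\prod_iv_i)^{1/n}$ is the Nash welfare. Let $\OPT_p(\x)$ be the maximum of $W_p(u(x_1,Y),\dots,u(x_n,Y))$ over placements $Y$.

\begin{definition}
The \emph{approximation ratio} of $f$ for $W_p$ is the least $\alpha$ such that $\alpha W_p(U_1,\dots,U_n)\ge\OPT_p(\x)$ for all $\x$. The \emph{ex-post ratio} uses the expected value of $W_p$ at the realized utilities in place of $W_p(U_1,\dots,U_n)$.
\end{definition}

By concavity, a lower bound on the approximation ratio also bounds the ex-post ratio. We will use the following standard fact \cite{LSWZ}.

\begin{lemma}\label{lem:group}
Under a strategy-proof mechanism, agents who share a location cannot increase their expected utility by misreporting together.
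\end{lemma}
\begin{proof}
Change their reports one at a time. Each change is a unilateral deviation from the common location, so it does not increase the expected utility there.
\end{proof}

\section{The Jury Mechanism: Construction and Strategic Aspects}

Under random dictatorship, a lie costs an agent an amount proportional to its length. We want this cost to outweigh whatever she gains by influencing a second rule. The obstacle is that a very short lie may change the output of that rule completely. We remove it by holding the expected utility of every influential agent at the same constant.

Fix a point $o\in X$. Put $b=\lfloor k/2\rfloor$ and $h=\lceil k/2\rceil$, so that $b+h=k$ and $h\le b+1\le k$. A \emph{rule} $R$ maps each finite list of points, possibly empty, to a lottery over nonempty sets of at most $h$ points. For an integer $g\ge1$, let
\[s=gh,\qquad M=b+s,\qquad \eta=\frac1{4g},\qquad\gamma=\frac1{9g}.\]

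\begin{definition}
The mechanism $\textsc{Jury}(g,R)$ proceeds as follows.
\begin{enumerate}
\item Fill $M$ seats with independent, uniformly random agents, and let $z_j$ be the report in seat $j$. Let $B=\{z_1,\dots,z_b\}$. The last $s$ seats are the \emph{jurors}, divided into $g$ consecutive \emph{panels} of size $h$.
\item With probability $1-\gamma$, open $\{z_1,\dots,z_{b+1}\}$ and stop.
\item Otherwise, give each juror $j$ an independent threshold $\tau_j$, uniform on $[\eta,2\eta]$. Screen the jurors in seat order, and \emph{admit} $j$ if
\[u\big(z_j,\;B\cup\{o\}\cup\{z_l: l<j\text{ is admitted}\}\big)<\tau_j.\]
Let $A$ be the set of admitted jurors.
\item Open $B$, and in addition do one of the following.
\begin{enumerate}
\item With probability $\eta$, open a set drawn from $R((z_j)_{j\in A})$.
\item With probability $1-\eta$, choose a uniformly random panel. For each admitted juror $j$ in it, open $z_j$ independently with probability $\pi_j$. If no point at all is open, open $o$.
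\end{enumerate}
\end{enumerate}
The probabilities $\pi_j$ are those of Lemma~\ref{lem:equal}, selected as a fixed function of $B$ and the seats and reports of the admitted jurors.
\end{definition}

The mechanism opens between $1$ and $k$ points, and it follows $R$ with probability $\gamma\eta=1/(36g^2)$. The report of a rejected juror has no effect on the later screening or on Step~4.

\begin{lemma}\label{lem:equal}
For every outcome of Step~3, there is $\pi\in[0,1]^A$ such that the expected utility of Step~4 at $z_j$ is exactly $3\eta$ for every $j\in A$.
\end{lemma}
\begin{proof}
Let $V_j(\pi)$ be this expected utility, a continuous function of $\pi$. By the screening and the symmetry of $u$, the utility at $z_j$ from $B$, from $o$ and from every other admitted report is below $2\eta$. Hence $\pi_j=0$ implies $V_j\le\eta+2\eta$. If $\pi_j=1$, then $V_j\ge(1-\eta)/g=4\eta(1-\eta)\ge3\eta$.

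By Brouwer's theorem, the map $\pi\mapsto(\pi_j+3\eta-V_j(\pi))_{j\in A}$, with each coordinate truncated to $[0,1]$, has a fixed point. At that point, $V_j<3\eta$ would force $\pi_j=1$, and $V_j>3\eta$ would force $\pi_j=0$. Both contradict the bounds above.
\end{proof}

Step~1 is equivalent to drawing $M$ agents independently and then seating them in a uniformly random order. Call the $M$ draws \emph{ballots}. For the moment we fix the ballots and treat them as separate agents.

\begin{lemma}\label{lem:gain}
Suppose that ballot $i$ has true location $x$ and reports $x'$, and let $\delta=d(x,x')$. Condition on reaching Step~3, on $i$ being a juror, and on the ballots in the first $b$ seats. The expected gain of $i$ is at most $8\min\{\delta,1-u(x,B)\}$.
\end{lemma}
\begin{proof}
Since $B$ is open, the gain is at most $1-u(x,B)$. It remains to prove the bound $8\delta$.

Attach the thresholds to the ballots, and fix the seating and all thresholds except that of $i$. The set $C$ against which $i$ is screened does not depend on her report. As $|u(x,C)-u(x',C)|\le\delta$, the probability that exactly one of the reports $x,x'$ would be admitted is at most $\delta/\eta$. If neither is admitted, the gain is zero.

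\textbf{Case 1} ($x'$ is admitted). By Lemma~\ref{lem:equal}, the lie gives expected utility $3\eta$ at $x'$, and hence at most $3\eta+\delta$ at $x$. The truth gives $3\eta$ if $x$ is admitted, and at least $0$ otherwise. This case contributes at most $\delta+3\eta\cdot\delta/\eta=4\delta$.

\textbf{Case 2} (only $x$ is admitted). This requires $u(x,C)<2\eta$. Call another juror $l$ a \emph{neighbour} if $u(x,z_l)\ge2\eta$. Let $H$ be the number of neighbours admitted when the screening skips $i$, which is in effect what happens under the lie. Step~4(b) selects each of them with probability at most $1/g=4\eta$, and every other point it can open gives utility below $2\eta$. The lie therefore gives at most $\eta+2\eta+4\eta H$, while the truth gives $3\eta$. Averaged over the seating and the other thresholds, this case contributes at most
\[4\delta\;\E\big[H\cdot\mathbf 1\{u(x,C)<2\eta\}\big].\]

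We show that the last expectation is at most $1$. List the other $s-1$ jurors in seat order and screen them without $i$. The list is in uniformly random order. The number of its members seated before $i$ is uniform on $\{0,\dots,s-1\}$, independently of the list and the thresholds. Let $E_t$ be the event that none of the first $t$ members is an admitted neighbour. Let $H_t$ be the number of neighbours among the remaining $s-1-t$ who would be admitted if they came next.

If $t$ members precede $i$ and $u(x,C)<2\eta$, then $E_t$ holds. On $E_t$ we have $H\le H_t$, because the screening set only grows. Moreover $H_{s-1}=0$, and for $t\le s-2$,
\[\Pr[E_t\setminus E_{t+1}]=\frac{\E[H_t\mathbf 1_{E_t}]}{s-1-t}.\]
These events are disjoint, so $\frac1s\sum_{t=0}^{s-1}\E[H_t\mathbf 1_{E_t}]\le1$. The two cases together contribute at most $8\delta$.
\end{proof}

\begin{theorem}\label{thm:sp}
For every $g\ge1$ and every rule $R$, the mechanism $\textsc{Jury}(g,R)$ is strategy-proof.
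\end{theorem}
\begin{proof}
Fix the ballots and consider a deviation by ballot $i$ as in Lemma~\ref{lem:gain}. Let
\[\Delta=\E\min\{\delta,1-u(x,B')\},\]
where $B'$ is the set of reports on $b$ other ballots, chosen uniformly without replacement.

In Step~2, ballot $i$ matters only if it is in one of the first $b+1$ seats. This has probability $(b+1)/M$, and the lie then costs $\Delta$ in expectation. Now suppose that Step~3 is reached. If $i$ is in one of the first $b$ seats, the truth gives utility $1$. With probability $s/M$ it is a juror, and it then gains at most $8\Delta$ by Lemma~\ref{lem:gain}. The total gain is at most
\[\frac{\Delta}{M}\big(8\gamma s-(1-\gamma)(b+1)\big)\le\frac{8\Delta}{9M}\big(h-(b+1)\big)\le0.\]

The mechanism is thus strategy-proof for the ballots. An agent may hold several ballots, but they share a true location, so Lemma~\ref{lem:group} applies. Averaging over the draw of the ballots completes the proof.
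\end{proof}

\section{Fairness of the Jury Mechanism}

Theorem~\ref{thm:sp} lets us choose $R$ without regard to incentives. We use a rule based on stable lotteries. The next lemma is essentially due to Cheng et al.\ \cite{CJMW}, and we include the short proof.

\begin{lemma}\label{lem:stable}
For every list of at most $s$ points and every integer $K\ge1$, there is a random nonempty set $Y^*$ of at most $K$ points with the following property. For each $y\in X$, the expected number of entries $z$ of the list with $u(z,y)>u(z,Y^*)$ is at most $s/(K+1)$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to meet the bound when $y$ is drawn from a known distribution. Let $Y^*$ consist of $K$ independent draws from that distribution. For each $z$, the probability that $y$ is strictly the nearest of the $K+1$ draws is at most $1/(K+1)$, by symmetry.
\end{proof}

Let $\Lambda=\lceil\ln m\rceil$. For $\eps\in\{\frac12,\frac14,\frac18,\dots\}$, put $g_\eps=2\Lambda/\eps^2$. The rule $R_\eps$ draws $Y^*$ from Lemma~\ref{lem:stable} with $K=2h/\eps$, covers it by $2/\eps$ nonempty sets of size at most $h$, and returns one of these uniformly at random.

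\begin{definition}
\textsc{NashJury} opens $\{o\}$ with probability $\frac12$. For each $\eps\in\{\frac12,\frac14,\dots\}$, it runs $\textsc{Jury}(g_\eps,R_\eps)$ with probability $\eps/2$.
\end{definition}

These probabilities do not depend on the reports, so \textsc{NashJury} is strategy-proof. It competes with every placement on behalf of almost every agent.

\begin{theorem}\label{thm:fair}
For every profile, every placement $F$ and every $\eps\in\{\frac12,\frac14,\dots\}$, under \textsc{NashJury} all but at most $12\eps n$ agents satisfy
\begin{equation}\label{eq:fair}
U_i\ge\frac{\eps^6}{1152\,\Lambda^2}\,u(x_i,F).
\end{equation}
\end{theorem}
\begin{proof}
We use the parameters of $\textsc{Jury}(g_\eps,R_\eps)$ and write $g=g_\eps$. There are three kinds of agent.

\textbf{Case 1} ($u(x_i,o)\ge\eta$). Here $U_i\ge\eta/2=\eps^2/(16\Lambda)$, which implies \eqref{eq:fair}.

\textbf{Case 2} (at least $\eps n/M$ agents $j$ have $u(x_i,x_j)\ge\eta$). Since $b+1\le M\le2g(b+1)$, one of these agents is in the first $b+1$ seats with probability at least
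\[1-e^{-(b+1)\eps/M}\ge\frac{(b+1)\eps}{2M}\ge\frac{\eps}{4g}.\]
Step~2 alone gives $U_i\ge\frac\eps2\cdot\frac89\cdot\frac{\eps}{4g}\cdot\eta=\eps^6/(144\Lambda^2)$, which again implies \eqref{eq:fair}.

\textbf{Case 3} (all other agents). Call these agents \emph{isolated}, and condition on reaching Step~3. An isolated juror is rejected only if the report in some other seat gives her utility at least $\eta$. By a union bound, this has probability at most $\eps$.

For a nonempty set $Y$ of at most $K$ points, say that agent $i$ \emph{objects to} $Y$ if she is isolated and $u(x_i,F)>u(x_i,Y)$. Let $P(Y)$ be the fraction of agents who object, and let $Q(Y)$ be the number of jury seats they hold. We may draw the set $Y^*$ of the rule $R_\eps$ before choosing between Steps~4(a) and~4(b). Counting the rejected isolated jurors, and applying Lemma~\ref{lem:stable} to each point of $F$, we get
\[\E\,Q(Y^*)\le\eps s+\frac{ks}{K+1}\le2\eps s.\]

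For fixed $Y$, the count $Q(Y)$ is binomial with parameters $s$ and $P(Y)$, so
\[\E\,e^{sP(Y)/2-Q(Y)}=e^{sP(Y)/2}\big(1-(1-e^{-1})P(Y)\big)^s\le1.\]
There are at most $m^K$ sets $Y$. By Jensen's inequality,
\[\E\max_Y\big(sP(Y)/2-Q(Y)\big)\le K\ln m\le\eps s.\]
Hence $\E\,P(Y^*)\le6\eps$, and at most $12\eps n$ agents object to $Y^*$ with probability greater than $\frac12$.

Take any other isolated agent $i$. With probability at least $\frac12$, the set $Y^*$ contains a point worth at least $u(x_i,F)$ to her. The rule then returns a set containing that point with probability at least $\eps/2$. Therefore
\[U_i\ge\frac\eps2\cdot\frac1{36g^2}\cdot\frac12\cdot\frac\eps2\cdot u(x_i,F)=\frac{\eps^6}{1152\,\Lambda^2}\,u(x_i,F).\qedhere\]
\end{proof}

\section{Approximation of Welfare Measures}

We now compare the power means. In the lower bounds we describe a space by listing utilities $u(x,y)\in[0,\frac12]$ for some pairs of distinct points, and all other such pairs have utility $0$. Every nonzero distance then lies in $[\frac12,1]$, so the triangle inequality holds. Adding points at distance $1$ from everything affects none of the proofs, so each construction extends to all sufficiently large $m$.

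\subsection{Egalitarian Social Welfare}

When $p<0$, a group can dominate the objective by claiming to be badly off everywhere. For integers $T\ge2$ and $r\ge1$, and $0<\eps\le\frac12$, let $X(T,r,\eps)$ have the $T(r+2)$ points $a_j$, $c_j$ and $z_{j1},\dots,z_{jr}$, where $1\le j\le T$. Set
\[u(c_j,a_j)=\tfrac12,\qquad u(c_j,a_{j'})=\tfrac1T\quad(j'\ne j),\qquad u(z_{jl},a_j)=\eps.\]
There are $n=Tr$ agents. The profile $\x^0$ has $r$ agents at each $c_j$. The profile $\x^j$ is obtained from it by moving the agents at $c_j$ to $z_{j1},\dots,z_{jr}$, one to each point.

\begin{lemma}\label{lem:split}
For every strategy-proof mechanism on $X(T,r,\eps)$, there is a $j$ such that $a_j$ is open with probability at most $4k/T$ at $\x^j$.
\end{lemma}
\begin{proof}
Choose $j$ such that, at $\x^0$, the probability that $a_j$ or $c_j$ is open is at most $k/T$. The expected utility at $c_j$ is then at most $k/T+1/T\le2k/T$. By Lemma~\ref{lem:group} it is no larger at $\x^j$, where it is at least half the probability that $a_j$ is open.
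\end{proof}

\begin{theorem}\label{thm:egal}
Fix $k\ge1$ and $p\in[-\infty,0)$. For all large $m$, there are an $m$-point space and a number of agents for which every strategy-proof mechanism has approximation ratio $\Omega(m^{1/(3+1/|p|)})$ for $W_p$. For the egalitarian welfare this is $\Omega(m^{1/3})$.
\end{theorem}
\begin{proof}
Let $q=|p|$, with $1/\infty=0$. Take $r=\lceil T^{2+1/q}\rceil$ and $\eps=T/r\le T^{-1-1/q}$, and consider the profile $\x^j$ of Lemma~\ref{lem:split}. At least $r/2$ of the points $z_{jl}$ are open with probability at most $2k/r$. The agents at these points have
\[U_i\le\frac{4k\eps}{T}+\frac{2k}{r}=\frac{6k\eps}{T}.\]

The placement $\{a_j\}$ gives everyone at least $\eps$, so the egalitarian ratio is at least $T/(6k)$. For finite $q$,
\[\sum_iU_i^{-q}\ge\frac r2\Big(\frac{6k\eps}T\Big)^{-q},\qquad
\sum_iu(x_i,a_j)^{-q}\le r\eps^{-q}+Tr\cdot T^q\le2r\eps^{-q},\]
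so the ratio is at least $4^{-1/q}T/(6k)$. The space has $O(T^{3+1/q})$ points.
\end{proof}

\subsection{Utilitarian Social Welfare}

When $p>0$, a group can dominate the objective by exaggerating a mild preference. A mechanism might try to buy the group's honesty with facilities at its members' own locations, as \textsc{Jury} does. We prevent this by adding many agents who could claim the same reward.

\begin{theorem}\label{thm:util}
Fix $k\ge1$ and $p\in(0,1]$. For all large $m$, there are an $m$-point space and a number of agents for which every strategy-proof mechanism has approximation ratio $\Omega(m^{p^2/5})$ for $W_p$. For the utilitarian welfare this is $\Omega(m^{1/5})$.
\end{theorem}
\begin{proof}
For an integer $T\ge2$, let $\eps=1/\lceil T^{1+1/p}\rceil$ and $n=4Tr/\eps$, where $r$ is the least positive integer for which $n^p\ge4T^{1+p}/\eps$. Then
\begin{equation}\label{eq:par}
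T\eps^p\le T^{-p},\qquad n^{1-p}\le rT^{-p},\qquad Tr\le n/2.
\end{equation}
The space contains points $a_1,\dots,a_T$. Each agent $i$ also has \emph{private points}: a \emph{home} $c_i$, and points $y_{ij},z_{ij}$ for $1\le j\le T$. Set
\[u(c_i,y_{ij})=\tfrac12,\qquad u(y_{ij},a_j)=\eps,\qquad u(z_{ij},a_j)=\tfrac12.\]
Since $n=O(T^{(p+1)^2/p^2})$, the number of points is $T+n(2T+1)=O(T^{5/p^2})$.

Choose disjoint ordered groups $G_1,\dots,G_T$ of $r$ agents each, uniformly at random. In the profile $\x^0$, each $i\in G_j$ is at $y_{ij}$ and everyone else is at home. Probabilities now include the choice of the groups. Fix $j$ such that $a_j$ is open with probability at most $k/T$ at $\x^0$. Obtain $\x^t$ by moving the first $t$ members $i$ of $G_j$ to $z_{ij}$, and let $P_t$ be the probability that $a_j$ is open at $\x^t$.

For $t<r$, let $i$ be member $t+1$ of $G_j$, and let $\tilde\x$ be $\x^t$ with $i$ moved home. Given $\tilde\x$, the identity of $i$ is uniform among the at least $n/2$ agents at home. Such an agent benefits only from her own private points, so the expected utility of $i$ at $\tilde\x$ is at most $2k/n$. She could report $y_{ij}$ instead and produce $\x^t$. By strategy-proofness, the probability that $c_i$ or $y_{ij}$ is open at $\x^t$ is at most $4k/n$.

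When $i$ is truly at $y_{ij}$, her expected utility at $\x^t$ is therefore at most $\eps P_t+4k/n$. Reporting $z_{ij}$ gives her at least $\eps P_{t+1}$. Hence $P_{t+1}\le P_t+4k/(\eps n)$, and summing over $t$ gives $P_r\le2k/T$.

Fix a realization of $\x^r$ at which $a_j$ is open with probability at most $2k/T$. Let $q_i$ be the probability that a private point of $i$ is open, so that $\sum_iq_i\le k$. We have $U_i\le q_i+k/T$ in $G_j$, $U_i\le q_i+\eps$ in the other groups, and $U_i\le q_i$ at home. The function $v\mapsto v^p$ is subadditive and concave, so \eqref{eq:par} gives
\[\sum_iU_i^p\le k^pn^{1-p}+r(k/T)^p+Tr\eps^p\le3r(k/T)^p.\]
The corresponding sum for $\{a_j\}$ is at least $r2^{-p}$. The ratio is thus at least $3^{-1/p}T/(2k)$.
\end{proof}

\subsection{Nash Welfare}

In the geometric mean, an $\eps$ fraction of the agents who each lose a factor $\eps^{-6}$ cost only $6\eps\ln(1/\eps)$ in the logarithm. These losses are summable over the values of $\eps$ in Theorem~\ref{thm:fair}.

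\begin{theorem}\label{thm:nash}
On every $m$-point metric space of diameter at most $1$, and for all $n$ and $k$, \textsc{NashJury} is strategy-proof and has approximation ratio $O(\log^2m)$ for the Nash welfare. The implied constant is absolute.
\end{theorem}
\begin{proof}
Strategy-proofness follows from Theorem~\ref{thm:sp}. Let $F$ be an optimal placement, and let $t_i$ be the least $t\ge1$ such that agent $i$ satisfies \eqref{eq:fair} with $\eps=2^{-t}$. By Theorem~\ref{thm:fair}, at most a fraction $12\cdot2^{-t}$ of the agents have $t_i>t$. Thus
\[\frac1n\sum_it_i\le\sum_{t\ge0}\min\{1,12\cdot2^{-t}\}=\frac{11}2.\]
Multiplying the inequalities \eqref{eq:fair} gives $W_0(U_1,\dots,U_n)\ge2^{-33}\,\OPT_0(\x)/(1152\Lambda^2)$.
\end{proof}

Together with Theorems~\ref{thm:egal} and~\ref{thm:util}, this gives the following characterization.

\begin{corollary}
Fix $k\ge1$ and $p\in[-\infty,1]$. Strategy-proof mechanisms can achieve approximation ratio $m^{o(1)}$ for $W_p$, on all $m$-point spaces of diameter at most $1$ and for all $n$, if and only if $p=0$.
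\end{corollary}

The next two results limit how far Theorem~\ref{thm:nash} can be strengthened. The first is proved in the appendix.

\begin{theorem}\label{thm:lower}
Let $k=1$. For all large $m$, there are an $m$-point space and a number of agents for which every strategy-proof mechanism has approximation ratio $\Omega\big((\log m)^{1/3}/\log\log m\big)$ for the Nash welfare.
\end{theorem}

\begin{proposition}\label{prop:expost}
Fix $k\ge1$. For all large $m$, there are an $m$-point space and a number of agents for which every strategy-proof mechanism has ex-post ratio $\Omega(m)$ for the Nash welfare, and no deterministic strategy-proof mechanism has a finite ratio.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:split} to $X(T,k+1,\frac12)$, which has $T(k+3)$ points. At $\x^j$, the placement $\{a_j\}$ has positive Nash welfare. Any placement without $a_j$ gives utility $0$ to one of the $k+1$ agents at $z_{j1},\dots,z_{j,k+1}$. The expected Nash welfare is therefore at most $(4k/T)\OPT_0(\x^j)$. If $T>4k$, a deterministic mechanism does not open $a_j$ at all.
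\end{proof}

\section{Discussion and Future Work}

The Nash welfare is usually chosen as a compromise between fairness and efficiency. In general finite metric spaces there is also a strategic reason to choose it. Evaluated ex ante against the best deterministic placement, it is the only concave power mean for which strategy-proofness does not cost a polynomial factor in the worst case. For one facility, that cost is $(\log m)^{\Theta(1)}$.

Several questions remain. The exponent of the logarithm lies between $\frac13$ and $2$, and we do not know its value. The constant in Theorem~\ref{thm:nash} is very large, and we have not tried to optimize it. We make no claim about running time, since the probabilities in Lemma~\ref{lem:equal} come from a fixed point theorem. The best lottery can have much higher ex-ante Nash welfare than the best placement, and our upper bound does not cover that stronger benchmark. Finally, the spaces in our lower bounds are built for the purpose, and it would be useful to know which natural classes of networks allow a constant ratio.

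\appendix
\section{Proof of Theorem~\ref{thm:lower}}

The instances have two kinds of agent. \emph{Picky} agents can be satisfied together only near a hidden site, about which each of them carries little information. A mechanism that finds the site must therefore respond strongly to each picky report. \emph{Flexible} agents are drawn so that no mechanism can, on average, reward their truthful reports by much. They then gain by pretending to be picky.

\paragraph{The space}
For an integer $T\ge8$, put
\[\lambda=\lceil\ln T\rceil,\qquad\rho=\frac1{128\lambda T},\qquad D=\frac{128\lambda}{\rho^2},\qquad L=TD,\qquad n=2\lambda L.\]
Let $\Gamma$ be an array of cells with $D$ rows and $T$ columns. A \emph{site} is a set $y\subseteq\Gamma$ with exactly one cell in each row. For $v\in\{-1,1\}^\Gamma$, write $v(y)=\sum_{c\in y}v_c$.

The space consists of the sites and, for each agent and each vector $v$, one flexible point and one picky point. Their utilities for a site $y$ are
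\[\text{flexible: }\ \frac14+\frac{v(y)}{8D},\qquad\qquad
\text{picky: }\ \begin{cases}1/2&\text{if }v(y)\ge\rho D/4,\\ 1/T&\text{otherwise.}\end{cases}\]
The number of points is $T^D+2n\,2^{DT}=\exp(O(T^3\ln^3T))$.

\paragraph{The profiles}
Draw the following \emph{hidden parameters} independently and uniformly: a site $\theta$, a number $t_j\in[0,1]$ for each row $j$, and a number $\mu_c\in[-1,1]$ for each cell $c$. Let $\beta_c=\rho t_j$ if $c$ is the cell of $\theta$ in row $j$, and let $\beta_c=0$ for $c\notin\theta$.

For $L\le\ell\le2L$, the distribution $\Pi_\ell$ makes a uniformly random set $S$ of $\ell$ agents flexible and the rest picky. Given $S$ and the hidden parameters, all coordinates $v^i_c$ of the agents' vectors are independent. They have mean $\mu_c$ if $i\in S$ and mean $\beta_c$ otherwise.

Fix a strategy-proof mechanism. Let $Z_c=1$ if the facility is at a site containing $c$, and $Z_c=0$ otherwise. With expectations under $\Pi_\ell$, define
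\[\Phi_\ell=\frac1{8D}\,\E\sum_{c\in\Gamma}(2+\mu_c)Z_c\in\Big[0,\frac38\Big],\qquad
\Psi_\ell=\frac1D\,\E\sum_{c\in\theta}(1-\mu_c^2)Z_c.\]
The quantity $\Psi_\ell$ measures how much of $\theta$ the mechanism recovers.

\begin{lemma}\label{lem:hidden}
We have $\Psi_\ell<2/T$ for some $\ell\in\{L,\dots,2L-1\}$.
\end{lemma}
\begin{proof}
Suppose not. For $L<\ell\le2L$, draw a profile from $\Pi_\ell$ and a uniformly random $i\in S$. Her utility from sites is $\sum_c(2+v^i_c)Z_c/(8D)$.

\emph{The truthful report.} Let $\bar v_c$ be the average of coordinate $c$ over $S$. The prior on $\mu_c$ is uniform, so Laplace's rule of succession gives $\E[\mu_c\mid\text{reports}]=\ell\bar v_c/(\ell+2)$. Given the reports, the outcome is independent of $\mu$ and $i$. Hence
\[\E[(v^i_c-\mu_c)Z_c]=\frac{2}{\ell+2}\,\E[\bar v_cZ_c]\le\frac2L\,\E Z_c.\]
We have $\sum_cZ_c\le D$, and the facility is at the location of $i$ with probability at most $1/\ell$. Her expected utility is therefore at most
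\begin{equation}\label{eq:truth}
\Phi_\ell+\frac1{4L}+\frac1L.
\end{equation}

\emph{A misreport.} Let $\kappa_c=(1-t_j)/4$ if $c$ is the cell of $\theta$ in row $j$, and let $\kappa_c=0$ for $c\notin\theta$. Let $i$ report her picky point with a random vector $w$, whose coordinates are drawn independently with means
\[\beta_c+\kappa_c(v^i_c-\mu_c)\in[-1,1].\]
Strategy-proofness holds for every realization, so the misreport may depend on the hidden parameters.

Condition on the hidden parameters. After averaging over $v^i$, the vector $w$ has independent coordinates with means $\beta_c$, and it is independent of the other reports. The reported profile is thus distributed as under $\Pi_{\ell-1}$, and $i$ is uniform among its $n-\ell+1$ picky agents. Let $\varphi_c(\mu,\beta)$ be the expectation of $Z_c$ for this profile, viewed as a polynomial in the mean vectors $\mu$ and $\beta$. We claim that
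\begin{equation}\label{eq:finger}
\E\big[(v^i_c-\mu_c)Z_c\mid\theta,t,\mu\big]=\frac{\kappa_c(1-\mu_c^2)}{n-\ell+1}\cdot\frac{\partial\varphi_c}{\partial\beta_c}.
\end{equation}
To see this, fix $S$, $i$ and all reported coordinates except $w_c$. These are independent of the pair $(v^i_c,w_c)$. The probability that $Z_c=1$ has the form $a+a'w_c$, and
\[\E[(v^i_c-\mu_c)(a+a'w_c)]=a'\kappa_c(1-\mu_c^2).\]
The expectation of $a'$ is the derivative of $\E Z_c$ with respect to the mean of coordinate $c$ of one uniformly random picky agent. The derivative with respect to their common mean $\beta_c$ is the sum of the $n-\ell+1$ individual derivatives. This proves \eqref{eq:finger}.

Let $c$ be the cell of $\theta$ in row $j$. As $\beta_c=\rho t_j$, integration by parts gives
\[\int_0^1(1-t_j)\frac{\partial\varphi_c}{\partial\beta_c}\,dt_j=\frac1\rho\Big(\int_0^1\varphi_c\,dt_j-\varphi_c\big|_{t_j=0}\Big).\]
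When $t_j=0$, the vector $\beta$ does not depend on which cell of row $j$ belongs to $\theta$. That cell is uniform, and the values $\varphi_{c'}$ in a row sum to at most $1$. So the expectation of $(1-\mu_c^2)\varphi_c|_{t_j=0}$ is at most $1/T$. Summing over the rows, the misreport gives expected utility at least
\begin{equation}\label{eq:lie}
\Phi_{\ell-1}+\frac{\Psi_{\ell-1}-1/T}{32\rho(n-\ell+1)}\ \ge\ \Phi_{\ell-1}+\frac1{32\rho nT}\ =\ \Phi_{\ell-1}+\frac2L.
\end{equation}

By strategy-proofness, \eqref{eq:truth} and \eqref{eq:lie} give $\Phi_\ell-\Phi_{\ell-1}\ge3/(4L)$. Summing over $\ell$ yields $\Phi_{2L}-\Phi_L\ge\frac34$, which contradicts $\Phi_\ell\in[0,\frac38]$.
\end{proof}

\begin{lemma}\label{lem:loss}
If $\Psi_\ell<2/T$, then under $\Pi_\ell$ we have $\E\,\OPT_0\ge\frac1{12}$ and $\E\,W_0(U_1,\dots,U_n)\le516e/T$.
\end{lemma}
\begin{proof}
We use Hoeffding's inequality: a sum of $D$ independent $\pm1$ variables deviates from its mean by at least $a$ in a given direction with probability at most $e^{-a^2/(2D)}$.

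Given $\theta$ but not $t$, the coordinates of one picky vector are independent, with mean $\rho/2$ on $\theta$. That agent has $v(\theta)<\rho D/4$ with probability at most $e^{-\rho^2D/32}\le1/T$. Flexible agents get at least $\frac18$ from every site. So every agent satisfies
\[\E\ln u(x_i,\theta)\ge\ln\tfrac18-\tfrac{\ln T}T\ge\ln\tfrac1{12},\]
and Jensen's inequality gives the first claim.

Call a site $y$ \emph{far} if $|y\cap\theta|\le D/8$, and \emph{near} otherwise. Let $\sigma$ be the probability that the facility is at a near site. The number of cells of $\theta$ with $|\mu_c|>\frac{31}{32}$ has mean $D/32$, and it exceeds $D/16$ with probability at most $e^{-D/512}\le1/T$. When it does not, every near site has at least $D/16$ cells in $\theta$ with $1-\mu_c^2\ge\frac1{32}$. Hence $\Psi_\ell\ge(\sigma-1/T)/512$, and so $\sigma\le1025/T$.

Let $N_y$ be the number of picky agents with $v(y)\ge\rho D/4$. Given the hidden parameters and a far site $y$, each picky agent is counted independently with probability at most $e^{-\rho^2D/128}\le1/T$. Thus $\E\,e^{N_y}\le e^{2n/T}$. There are $T^D$ sites, so Jensen's inequality gives
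\[\E\max_{y\text{ far}}N_y\le D\ln T+\frac{2n}T\le\frac{3n}T.\]
Adding the contributions of the minimum utility $1/T$, the far sites, the near sites and the agents' own locations, we obtain
\[\E\sum_{i\notin S}U_i\le\frac{n-\ell}T+\frac{3n}{2T}+\frac{\sigma n}2+1.\]

Finally, divide the utilities of the flexible agents by $T$ and apply the inequality of arithmetic and geometric means. Since $\ell/n\le1/\lambda$,
\[W_0(U_1,\dots,U_n)\le\frac{T^{\ell/n}}n\Big(\frac\ell T+\sum_{i\notin S}U_i\Big)\le\frac en\Big(\frac\ell T+\sum_{i\notin S}U_i\Big).\]
As $n\ge2T$, the expectation is at most $e(3/T+\sigma/2)\le516e/T$.
\end{proof}

By Lemmas~\ref{lem:hidden} and~\ref{lem:loss}, the approximation ratio is at least $T/(12\cdot516e)$. Given a large $m$, take the largest $T$ for which the space has at most $m$ points, and add points at distance $1$ from everything until it has exactly $m$. Then $T=\Omega\big((\log m)^{1/3}/\log\log m\big)$, which proves Theorem~\ref{thm:lower}. \qed

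\end{document}
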